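# Strategies from Random Tournaments: Under a Common Per-Event Budget, Coordinate-wise Betting Is Minimax up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gambler places unrestricted stakes on $n$ events, and a Casino chooses their payoffs. There is no time limit, but each event has a known budget, such as a bound on the sum of its squared payoffs. We allow any budget rule that is the same for all events up to scale, ignores signs and idle days, and stays satisfied when payoffs are deleted. We prove that every strategy can be replaced by one that bets on each event using only that event's history, and that this multiplies the worst-case regret against each comparator by at most 208. Within the same factor, the minimax regret against any comparator set is given by a formula involving only one-dimensional random walks. The lower bound comes from a knockout tournament of independent walks.

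For sums of squares, the known budgets and step bounds may differ between events. In that setting we determine the minimax regret of online linear optimization on every compact convex set up to a universal constant, and attain it with a separable regularizer that has $2n$ parameters. Finally, when steps have no separate bound, we show that an algorithm limited to $\exp(n^{1/3})$ linear optimization queries must lose a factor $\Omega(\log n/\log\log n)$ on some sets.

## 1 Introduction

We treat online linear optimization as a game in which the adversary is limited event by event.

**The budgeted game:**

1. Each day the Gambler chooses stakes $\mathbf w\in\mathbb R^n$. A negative stake is a bet against the event.
2. The Casino sees $\mathbf w$ and chooses payoffs $\mathbf g\in\mathbb R^n$. The Gambler wins $\mathbf w\cdot\mathbf g$. The state $\mathbf s$, initially $\mathbf 0$, becomes $\mathbf s+\mathbf g$.
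3. The payoffs of each event must obey a budget rule known to both players, for example $\sum_t g_{t,i}^2\le k$.
4. The Casino may end the game on any day. The regret against a comparator $\mathbf u\in\mathbb R^n$ is then $\mathbf u\cdot\mathbf s-\sum_t\mathbf w_t\cdot\mathbf g_t$.

Abernethy, Warmuth and Yellin [AWY08] exactly solved a related game, in which losses are binary, the Gambler divides one dollar among the events, and the benchmark is the best single event. Their optimal Casino is a random walk, and their optimal bet on an event is its chance of surviving longest. They asked how far the method extends, naming subsets and permutations as test cases.

Per-event accounting later became standard through AdaGrad [DHS11, MS10], whose regret is expressed in the sums $\sum_tg_{t,i}^2$. Such algorithms treat the coordinates one at a time. This is natural when the comparators form a box, but for other sets it seems to discard information: the payoffs of one event may reveal which comparators are doing well, and hence how to bet on another. Levy and Duchi [LD19] proved, for a fixed horizon, that diagonally scaled gradient methods are optimal on orthosymmetric, quadratically convex sets for a broad class of gradient norms. They also showed that these methods can be far from optimal on other sets.

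We show that under a common per-event budget the discarded information is worth only a constant factor, whatever the geometry. A team of $n$ gamblers who agree on a plan and never communicate again can match any single Gambler within a factor of 208, against all comparators simultaneously (Theorem 9). For sums of squares this leads to explicit formulas for the minimax regret on every compact convex set, and to a strategy whose stakes stay in the set (Theorem 10).

The budgets must be known, and idle days must be free, so a fixed horizon is not covered. Our payoffs have both signs, so the game of [AWY08] is not a special case. We give up their exactness in return for arbitrary benchmarks and a large class of budgets.

Section 2 defines the game and solves it for one event. Section 3 constructs the tournament, and Section 4 proves the main theorems. Section 5 gives formulas, an algorithm and an oracle lower bound for sums of squares. Section 6 compares our bounds with earlier ones, Section 7 relates them to a classical coupling problem, and Section 8 lists open questions.

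## 2 The Value of the Game

**Definition 1** *A* rule *is a nonempty set $A$ of finite real sequences that is closed under inserting a zero, deleting an entry, and changing the sign of an entry. A sequence of payoff vectors is* legal *if the payoffs of each event form a sequence in $A$.*

Every constraint $\sum_t c(|x_t|)\le k$ with $c\ge0$, $c(0)=0$ and $k\ge 0$ defines a rule, and so does every intersection of such constraints. This includes bounds on the sum of squares, on the size of a payoff, and on the number of nonzero payoffs.

Events may have different scales. If event $i$ obeys the rule $\sigma_iA$, we divide its payoffs by $\sigma_i$ and multiply $u_i$ and $w_i$ by $\sigma_i$.

**Definition 2** *For a strategy of the Gambler, $\mathrm{Reg}(\mathbf u)\in[0,\infty]$ is the supremum of its regret against $\mathbf u$ over legal sequences. For nonempty $K\subseteq\mathbb R^n$, the value of the game is*
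$$V(K):=\inf_{\text{strategies}}\ \sup_{\mathbf u\in K}\mathrm{Reg}(\mathbf u).$$
*A strategy is* separable *if each stake $w_{t,i}$ depends only on $g_{1,i},\dots,g_{t-1,i}$. The same infimum over separable strategies is $V_{\rm sep}(K)$.*

### 2.1 The Game with One Event

A *fair walk* is a finitely supported random sequence in $A$, of fixed length, in which each entry has mean zero given the earlier ones. We write $M$ for its sum. A *fair Casino* is defined in the same way for legal sequences of vectors. Every strategy has expected winnings zero against a fair Casino.

Our formulas depend on the rule only through the function
$$U(p):=\sup\mathbb E[Mf],\qquad 0\le p\le1.$$
The supremum is over fair walks and random variables $f\in[0,1]$, jointly distributed with the walk, such that $\mathbb Ef=p$. The ratio $Q(p):=U(p)/p$ is the greatest average height of a fair walk on an event of probability $p$.

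Mixing two walks shows that $U$ is concave. Replacing $(M,f)$ by $(-M,1-f)$ shows that $U(p)=U(1-p)$. Also $U\ge0$ and $U(0)=0$, so $Q$ is nonincreasing.

We assume $U(1/2)<\infty$. Otherwise no strategy has finite regret against two distinct comparators, because the Casino can play fair walks on an event where they differ. Theorems 8 and 9 are then trivial.

The first lemma uses a stopping argument in the style of Hoffmann-Jørgensen [HJ74].

**Lemma 3** *For $0<q\le1/2$ and integers $j\ge1$,*
$$Q(q^j)\le(2j+3)\,Q(q).$$
*In particular, $U$ is continuous on $[0,1]$.*

**Proof:** Put $d=Q(q)$. If $x$ occurs in a sequence of $A$, then a single step $\pm x$ is a fair walk. Hence $|x|\le Q(1/2)\le d$.

A fair walk rises above $d$ with probability at most $q$. If it did so more often, we could stop it at that moment and support $f$ on this event, obtaining $U(q)>qd$.

After a stopping time the remaining entries again form a fair walk, since $A$ is closed under deletion. Restart the walk each time it has risen by more than $d$. Each such rise is at most $2d$, so
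$$\Pr\big(M>(2l-1)d\big)\le q^l\qquad(l\ge1).$$
If $\mathbb Ef=q^j$, it follows that
$$\mathbb E[Mf]\le(2j-1)dq^j+\mathbb E\big(M-(2j-1)d\big)_+\le(2j-1)dq^j+2d\sum_{l\ge j}q^l\le(2j+3)dq^j.$$
Thus $U(p)\to0$ as $p\to0$, and continuity follows from concavity and symmetry. ■

Define
$$\pi(a):=\sup_M\mathbb E(M-a)_+=\max_p\,[U(p)-ap].$$
This function is finite and convex. Since $U$ is concave and continuous,
$$U(p)=\inf_{a\in\mathbb R}\,[\pi(a)+ap].\tag{1}$$
The next lemma is the usual conversion of a bound on fair walks into a strategy, an idea that goes back to Cover [Cov65].

**Lemma 4** *For each $a\in\mathbb R$, some one-event strategy wins at least $(s-a)_+-\pi(a)$ on every sequence in $A$ with sum $s$.*

**Proof:** For a history $h\in A$ with sum $s$, let $\varphi(h)=\sup\mathbb E(s+M-a)_+$, taken over fair walks that may legally follow $h$. This number is finite and at least $(s-a)_+$. It equals $\pi(a)$ for the empty history, and appending a zero does not change it.

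Suppose that $x>0>y$ may both follow $h$. Using the mean-zero distribution on $\{x,y\}$ as a first step gives
$$\frac{\varphi(hx)-\varphi(h)}{x}\le\frac{\varphi(hy)-\varphi(h)}{y}.$$
Stake any $w$ between the supremum of the left side and the infimum of the right side. By sign symmetry, either both sides range over nonempty sets or only the payoff $0$ is legal. In the latter case stake $0$. Then $\varphi(hx)\le\varphi(h)+wx$ for every legal $x$. Summing over the days proves the lemma. ■

### 2.2 A Formula for Many Events

Throughout, $\mu$ denotes a finitely supported distribution of comparators. Define
$$\Gamma(\mu):=\sum_{i=1}^n\int_{\mathbb R}U\big(\mu(u_i>\theta)\big)\,d\theta,\qquad G(K):=\sup_{\mu\text{ on }K}\Gamma(\mu).$$
If $X$ has mean zero and $Y$ takes finitely many values, then
$$\mathbb E[XY]=\int_{\mathbb R}\mathbb E\big[X\,\mathbf 1[Y>\theta]\big]\,d\theta.\tag{2}$$
So $\Gamma(\mu)$ is what a comparator drawn from $\mu$ would earn if every event were aligned with it as well as possible at every threshold. These demands generally conflict. We now show that a single fair Casino can meet a constant fraction of all of them.

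## 3 A Randomized Casino

It is not enough to give each event its own independent walk. For the rule $\sum_t x_t^2\le1$ and $K=\{\pm(1,\dots,1)\}$, independent walks force expected regret at most $\sqrt n$, whereas one coin shared by all events forces $n$. We therefore give the independent walks to randomly drawn comparators, and let each event copy one of them.

### 3.1 A Tournament of Random Walks

Fix $\delta\in(0,1)$. We need a simple bound of the correlation-gap type (compare [ADSY12]).

**Lemma 5** *For every $m\ge2$ there is a fair walk for which the expected maximum of $m$ independent copies of $M$ is at least $(1-\delta)Q(1/m)/2$.*

**Proof:** Choose $M$ and $f$ with $\mathbb Ef=1/m$ and $d:=m\,\mathbb E[Mf]\ge(1-\delta)Q(1/m)$. Mark each copy with probability given by its own $f$. A marked copy has conditional mean $d$, and an unmarked one has conditional mean $-d/(m-1)$. Select the first marked copy, or the first copy if none is marked. The selected copy has mean $d\,(1-(1-1/m)^{m-1})\ge d/2$. ■

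Set
$$m_r=2^{2^{r-1}},\qquad N_0=1,\qquad N_r=m_rN_{r-1}=2^{2^r-1}.$$
A tournament of height $H$ has rounds $r=H,H-1,\dots,1$, played in that order. In round $r$, the $N_r$ remaining contestants are divided into groups of size $m_r$ according to a fixed bracket. Each runs a fresh, independent copy of the walk from Lemma 5 for $m=m_r$. The contestant with the highest sum in each group advances, with ties broken uniformly.

Write $M_r^j$ for the sum of contestant $j$ in round $r$, and $e_r$ for the expected maximum in a group. The last survivor $J$ is the *champion*.

### 3.2 From Contestants to Events

Give each contestant $j$ a label $\mathbf u^j\sim\mu$, independently of the other labels and of the tournament. Its *rank* for event $i$ is
$$\xi_i^j=\mu(u_i>y)+\zeta_i^j\,\mu(u_i=y),\qquad\text{where } y=u_i^j$$
and the $\zeta_i^j$ are independent and uniform on $(0,1)$. For fixed $i$ the ranks are independent and uniform. Small ranks correspond to large coordinates: almost surely,
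$$u_i^j>\theta\iff\xi_i^j\le\mu(u_i>\theta).\tag{3}$$

Put $a_1=1/2$ and $a_r=2^{-r}/N_r$ for $r\ge2$. These numbers decrease, and
$$a_{r+1}=2^{-r}m_r^{-4}\ge m_r^{-5}.\tag{4}$$
Event $i$ *enters* in the first round played, say round $r$, in which some remaining contestant has $\xi_i^j\le a_r$. Its *favorite* is the remaining contestant of smallest rank. During that round the event pays out the steps of its favorite's walk. In every other round it pays zero.

Each event's payoffs consist of at most one walk, padded with zeros, so the play is legal. Favorites are fixed before a round starts, so the Casino is fair. The tournament does not look at the labels, so $\mathbf u^J\sim\mu$.

### 3.3 The Champion's Earnings

**Lemma 6** *For every event $i$ and every $p\in[0,1]$, the final state satisfies $\mathbb E\big[s_i\mathbf 1[\xi_i^J\le p]\big]\ge0$. If $a_{H+1}<p\le1/2$, then*
$$\mathbb E\big[s_i\mathbf 1[\xi_i^J\le p]\big]\ge(1-\delta)\,U(p)/104.$$

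**Proof:** We drop the index $i$. Condition on the labels, the ranks and all rounds before round $r$. A group winner goes on to be champion with probability $1/N_{r-1}$, whatever the walks of round $r$ were. Since these walks are independent and have mean zero, symmetry gives
$$\mathbb E\big[M_r^j\,\mathbf 1[J=j']\big]=\begin{cases}e_r/N_r&\text{if }j'=j,\\[2pt] -e_r/\big(N_r(m_r-1)\big)&\text{if }j'\ne j\text{ is in the group of }j,\\[2pt] 0&\text{otherwise.}\end{cases}$$
Let $j$ be the favorite, and let $j'$ be a uniformly chosen other member of its group. Since $\xi^j<\xi^{j'}$, round $r$ contributes exactly
$$\frac{e_r}{N_r}\Pr\big(\text{the event enters in round }r\text{ and }\xi^j\le p<\xi^{j'}\big)\tag{5}$$
to the expectation in the lemma. This proves the first claim.

Now let $p\le1/2$. Put $I_r=(a_{r+1},a_r]$ for $r<H$, and $I_H=(0,a_H]$. Condition only on the walks and results of the earlier rounds, so that the ranks are still independent and uniform. For a contestant $j$ of round $r$ and another member $j'$ of its group, consider three independent conditions:

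- $\xi^j\in I_r\cap(0,p]$;
- $\xi^{j'}>1/2$;
- every other contestant of round $r$ has rank above $a_r$, and every contestant eliminated in a round $r'>r$ has rank above $a_{r'}$.

Together they imply that the event enters in round $r$ with favorite $j$, and that $\xi^j\le p<\xi^{j'}$. Since $N_1=2$, the third condition fails with probability at most
$$(N_r-2)a_r+\sum_{r'>r}N_{r'}a_{r'}\le\sum_{r'\ge2}2^{-r'}=\tfrac12.$$
Summing over the $N_r$ possible favorites shows that (5) is at least $e_r\,|I_r\cap(0,p]|/4$.

Finally choose $r\le H$ with $a_{r+1}<p\le a_r$. The intervals $I_{r'}$ with $r'\ge r$ cover $(0,p]$, and for each of them $e_{r'}\ge(1-\delta)Q(1/m_r)/2$. The total contribution is therefore at least $(1-\delta)\,p\,Q(1/m_r)/8$. By (4) and Lemma 3, $Q(p)\le13\,Q(1/m_r)$. ■

**Corollary 7** *For every $\mu$ and $\delta\in(0,1)$ there are a fair Casino and a jointly distributed comparator $\mathbf u\sim\mu$ such that*
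$$\mathbb E[\mathbf u\cdot\mathbf s]\ge(1-\delta)\,\Gamma(\mu)/208.$$

**Proof:** Choose $H$ so that $a_{H+1}$ is smaller than every atom of $\mu$. Write $p=\mu(u_i>\theta)$ and take $\mathbf u=\mathbf u^J$. By (3) and Lemma 6, the quantity $\mathbb E[s_i\mathbf 1[u_i>\theta]]$ is always nonnegative, and it is at least $(1-\delta)U(p)/104$ when $p\le1/2$.

For a second Casino, rank the contestants by $-u_i$ and negate all payoffs. Since $\mathbb Es_i=0$ and $U(p)=U(1-p)$, the same statements hold with $p\ge1/2$ in place of $p\le 1/2$. Choose between the two Casinos by a fair coin and apply (2). ■

## 4 The Near-Optimal Strategy

We can now decide, up to a constant factor, which regret bounds are achievable. We explain the idea first and then give the full proof.

**Theorem 8** *Let all events obey one rule. Let $K\subseteq\mathbb R^n$ be nonempty and let $B:K\to[0,\infty)$.*

*(a) If some strategy has $\mathrm{Reg}\le B$ on $K$, then $\Gamma(\mu)\le208\,\mathbb E_\mu B$ for all $\mu$ on $K$.*

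*(b) If $\Gamma(\mu)\le\mathbb E_\mu B$ for all $\mu$ on $K$, then some separable strategy has $\mathrm{Reg}\le B$ on $K$.*

**Proof:** (*Idea*) Against the tournament the Gambler expects nothing, while the champion expects a constant fraction of $\Gamma(\mu)$. This gives (a).

For (b), cut each coordinate of the comparator into layers, and insure each layer with a strategy from Lemma 4. The team must coordinate only in choosing the parameters $a$, which it does before play starts. The dual of that choice is the choice of $\mu$, as in Meilijson and Nádas [MN79].

**Proof:** (*Details*) For (a), play the Casino of Corollary 7. The expected winnings are zero, so $\mathbb E[\mathbf u\cdot\mathbf s]\le\mathbb E_\mu B$. Let $\delta\to0$.

For (b), first suppose that $K$ is finite. Let $y_{i0}<y_{i1}<\cdots$ be the values of $u_i$ on $K$, and put $\Delta_{il}=y_{il}-y_{i,l-1}$ for $l\ge1$. For any real numbers $a_{il}$ and any $\mathbf u\in K$,
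$$u_is_i\le y_{i0}s_i+\sum_l\Delta_{il}\Big((s_i-a_{il})_++a_{il}\mathbf 1[u_i\ge y_{il}]\Big).$$
On event $i$, stake $y_{i0}$ plus the sum over $l$ of $\Delta_{il}$ times the stake of Lemma 4 for $a_{il}$. This strategy is separable, and
$$\mathrm{Reg}(\mathbf u)-B(\mathbf u)\le F(\mathbf a,\mathbf u):=\sum_{i,l}\Delta_{il}\Big(\pi(a_{il})+a_{il}\mathbf 1[u_i\ge y_{il}]\Big)-B(\mathbf u).$$
We use the minimax theorem in the following form [Fan53]: infimum and supremum commute for a convex-concave function on a product of convex sets if one set is compact and the function is continuous in that variable. Together with (1), it gives
$$\inf_{\mathbf a}\max_{\mathbf u}F(\mathbf a,\mathbf u)=\max_\mu\inf_{\mathbf a}\mathbb E_\mu F(\mathbf a,\mathbf u)=\max_\mu\big[\Gamma(\mu)-\mathbb E_\mu B\big]\le0.$$
Hence for each $\delta>0$ some separable strategy has $\mathrm{Reg}\le B+\delta$ on $K$.

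A compactness argument removes both $\delta$ and the finiteness assumption. A separable strategy is a family of numbers $w_i(h)$ indexed by events $i$ and histories $h\in A$. We set $w_i(h)=0$ whenever no nonzero payoff may follow $h$. Fix $\mathbf u^0\in K$, and let $\mathcal W$ be the set of such strategies with $\mathrm{Reg}(\mathbf u^0)\le B(\mathbf u^0)+1$.

Each $w_i(h)$ is bounded on $\mathcal W$, by induction on the length of $h$. Indeed, the Casino can play $h$ and then $\pm x\ne0$ on event $i$, with zeros elsewhere. The two resulting regret constraints bound $|w_i(h)x|$ in terms of earlier stakes. Every regret constraint is closed in the product topology, so $\mathcal W$ is compact.

By the finite case, the closed subsets $\{\mathrm{Reg}(\mathbf u)\le B(\mathbf u)+\delta\}$ of $\mathcal W$, for $\mathbf u\in K$ and $\delta>0$, have the finite intersection property. Any strategy in their intersection proves (b). ■

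**Theorem 9** *Let all events obey one rule. For every strategy there is a separable strategy whose worst-case regret $\mathrm{Reg}'$ satisfies*
$$\mathrm{Reg}'(\mathbf u)\le208\,\mathrm{Reg}(\mathbf u)\qquad\text{for all }\mathbf u\in\mathbb R^n.$$
*Moreover, for every nonempty $K\subseteq\mathbb R^n$,*
$$G(K)/208\le V(K)\le V_{\rm sep}(K)\le G(K).$$

**Proof:** Work on the set where $\mathrm{Reg}$ is finite; if it is empty there is nothing to prove. Apply Theorem 8(a) with $B=\mathrm{Reg}$, and then Theorem 8(b) with $B=208\,\mathrm{Reg}$. For the second claim take $B$ constant. ■

For a combinatorial class $K\subseteq\{0,1\}^n$, the formula becomes the concave program
$$G(K)=\max_{\mathbf p\in\operatorname{conv}K}\sum_iU(p_i).$$
By symmetry it equals $nU(m/n)$ for the $m$-subsets of $n$ events, and $d^2U(1/d)$ for the $d\times d$ permutation matrices.

## 5 Sums of Squares: Formulas and Algorithms

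In this section each event has its own parameters $0<b_i\le\sqrt{k_i}$, and a sequence is legal if
$$\sum_tg_{t,i}^2\le k_i\quad\text{and}\quad|g_{t,i}|\le b_i\qquad\text{for all }i,t.\tag{6}$$
The choice $b_i=\sqrt{k_i}$ places no separate bound on a step. Let $V_{\rm in}(K)$ be the value when the stakes must lie in $K$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

### 5.1 Two Formulas for the Value

Put $\psi_i(\lambda)=\sqrt{k_i\lambda}+b_i\lambda$ and $p_i(\theta)=\min\{\mu(u_i>\theta),\mu(u_i\le\theta)\}$. Define
$$D(K):=\sup_{\mu\text{ on }K}\sum_i\int p_i(\theta)\,\psi_i\Big(\ln\frac1{p_i(\theta)}\Big)d\theta,$$
where the integrand is zero if $p_i(\theta)=0$, and
$$W(K):=\inf_{\mathbf c\in\mathbb R^n,\ \boldsymbol\varepsilon>0}\ \max_{\mathbf u\in K}\sum_i\left[\varepsilon_i\sqrt{k_i}+|u_i-c_i|\,\psi_i\Big(\ln\Big(e+\frac{|u_i-c_i|}{\varepsilon_i}\Big)\Big)\right].$$

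**Theorem 10** *Under (6), every nonempty compact convex set $K$ satisfies*
$$V(K)\le V_{\rm in}(K)\le12\,W(K)\le96\,D(K)\lesssim V(K).$$

The first inequality is immediate. We prove the last two here and the second in Section 5.2.

**Proof that $D\lesssim V$:** Let $0<p\le1/2$. We first show that the rule $\sum_tx_t^2\le1$ has $U(p)\ge p\ln(1/p)$. Fix $\beta\in(0,1)$. On each of $T$ days, step up by $\beta(p^{-1/T}-1)$ with probability $p^{1/T}$, and otherwise step down by $\beta$ and stop. This walk is fair, and it obeys the rule when $T$ is large. With probability $p$ it ends at height at least $\beta\ln(1/p)$. Let $\beta\to1$.

Next add the constraint $|x_t|\le\min_ib_i/\sqrt{k_i}$. Simple random walks with small steps and the central limit theorem give
$$U(p)\ge\mathbb E[Z;\,Z>z_p]\gtrsim p\sqrt{\ln(1/p)},$$
where $Z$ is standard normal and $\Pr(Z>z_p)=p$.

The first rule with scales $b_i$ implies (6), and so does the second with scales $\sqrt{k_i}$. Applying Theorem 9 to each rule bounds the two parts of $D$ by constant multiples of $V$. ■

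**Proof that $W\le8D$:** Let $\chi_i(y)=y\,\psi_i(\ln(e+y))$. Differentiation shows that $\chi_i$ is increasing and convex on $[0,\infty)$, with $\chi_i'(y)\le2\psi_i(\ln(e+y))$. The $i$th summand of $W$ is
$$\varepsilon_i\sqrt{k_i}+\varepsilon_i\chi_i\big(|u_i-c_i|/\varepsilon_i\big),$$
which is jointly convex in $(c_i,\varepsilon_i)$.

Fix $\delta>0$. Restrict $\mathbf c$ to the bounding box of $K$, and each $\varepsilon_i$ to $[\delta,\delta+\operatorname{diam}K]$. The minimax theorem then lets us choose these parameters after seeing a distribution $\mu$ of $\mathbf u$. Let $c_i$ be a median of $u_i$, and let
$$\varepsilon_i=\delta+\mathbb E|u_i-c_i|=\delta+\int p_i(\theta)\,d\theta.$$
Markov's inequality gives $|\theta-c_i|/\varepsilon_i\le1/p_i(\theta)$. Also $\ln(e+1/p)\le3\ln(1/p)$ for $p\le1/2$. Therefore
$$\mathbb E\,\varepsilon_i\chi_i\Big(\frac{|u_i-c_i|}{\varepsilon_i}\Big)=\int p_i(\theta)\,\chi_i'\Big(\frac{|\theta-c_i|}{\varepsilon_i}\Big)d\theta\le6\int p_i\,\psi_i\Big(\ln\frac1{p_i}\Big)d\theta.$$
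Since $\sqrt{k_i}\le2\psi_i(\ln2)$, the term $\varepsilon_i\sqrt{k_i}$ is at most $\delta\sqrt{k_i}$ plus twice the last integral. Sum over $i$ and let $\delta\to0$. ■

### 5.2 A Strategy That Stays in the Set

Given $\mathbf c$ and $\boldsymbol\varepsilon$, we mix over learning rates as Koolen and van Erven do [KvE15]. Put $\eta_{im}=\min\{\sqrt{m/k_i},\,1/(2b_i)\}$ and
$$\Phi_i(s,q)=c_is+\varepsilon_i\sqrt{k_i}\sum_{m\ge1}2^{-m}\big(e^{\eta_{im}s}+e^{-\eta_{im}s}\big)e^{-\eta_{im}^2q}.$$
Let $R_i(u,q)=\sup_s[us-\Phi_i(s,q)]$, and let $q_i$ be the sum of the squared payoffs of event $i$ so far.

**Algorithm 1** *Each day, stake the maximizer in*
$$\Psi(\mathbf s,\mathbf q):=\max_{\mathbf w\in K}\Big[\mathbf w\cdot\mathbf s-\sum_iR_i(w_i,q_i)\Big].$$

**Proof that $V_{\rm in}\le12W$:** The inequality $e^{z-z^2}\le1+z$ for $|z|\le1/2$ [CMS07] gives
$$\Phi_i(s+x,q+x^2)\le\Phi_i(s,q)+x\,\partial_s\Phi_i(s,q)\qquad(|x|\le b_i).\tag{7}$$
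As a function of $s$, $\Phi_i$ is smooth, strictly convex and superlinear. Hence $R_i$ is finite and differentiable in $u$.

Let $\mathbf w$ be the day's stake and put $z_i=\partial_uR_i(w_i,q_i)$. Then $\partial_s\Phi_i(z_i,q_i)=w_i$, and $\mathbf w$ maximizes $\mathbf u\cdot(\mathbf s-\mathbf z)$ over $K$. For every $\mathbf u\in K$, (7) gives
$$\begin{aligned}\mathbf u\cdot(\mathbf s+\mathbf g)-\sum_iR_i(u_i,q_i+g_i^2)&\le\mathbf u\cdot(\mathbf s-\mathbf z)+\sum_i\Phi_i(z_i+g_i,q_i+g_i^2)\\&\le\mathbf w\cdot(\mathbf s-\mathbf z)+\sum_i\Phi_i(z_i,q_i)+\mathbf w\cdot\mathbf g\\&=\Psi(\mathbf s,\mathbf q)+\mathbf w\cdot\mathbf g.\end{aligned}$$
So $\Psi$ rises by at most the day's winnings. Initially $\Psi\le\sum_i\Phi_i(0,0)=2\sum_i\varepsilon_i\sqrt{k_i}$. The regret against $\mathbf u$ is therefore at most
$$\sum_i\big[2\varepsilon_i\sqrt{k_i}+R_i(u_i,q_i)\big].$$

It remains to bound $R_i$. Drop the index $i$, and set $y=|u-c|$, $\lambda=\ln(e+y/\varepsilon)$ and $m=\lceil\lambda\rceil\le2\lambda$. If $y=0$, then $R\le0$. Otherwise keep only the $m$th term of the mixture. Since $\eta_m^2q\le m$ and $\eta_m\sqrt k\ge1/2$,
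$$R(u,q)\le\sup_t\Big[yt-\varepsilon\sqrt k\,(2e)^{-m}e^{\eta_mt}\Big]\le\frac y{\eta_m}\Big(\ln\frac{2y(2e)^m}{\varepsilon}-1\Big)\le\frac{3my}{\eta_m}.$$
Finally $m/\eta_m\le2\psi(m)\le4\psi(\lambda)$, so $R(u,q)\le12y\,\psi(\lambda)$. This completes the proof of Theorem 10. ■

**Example.** Let $n\ge3$, give all events the same $k$ and $b$, and let $K$ be the unit ball of $\ell_\alpha$ with $1\le\alpha\le2$. Then
$$V(K)\asymp n^{1-1/\alpha}\big(\sqrt{k\lambda}+b\lambda\big),\qquad\lambda=\min\Big\{\frac1{\alpha-1},\ln n\Big\}.\tag{8}$$
For the lower bound, use in $D$ a random vector with $m=\lfloor ne^{-\lambda}\rfloor$ entries equal to $m^{-1/\alpha}$ and the rest zero. For the upper bound, use $\mathbf c=\mathbf 0$ and $\varepsilon_i=n^{-1/\alpha}$ in $W$. With $y_i=|u_i|/\varepsilon_i$, the average of $y_i\ln(e+y_i)$ is at most $2+\lambda$, and $\psi(x)\le\psi(\lambda)(1+x/\lambda)$ for all $x\ge0$.

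### 5.3 The Cost of Finding the Strategy

Choosing $\mathbf c$ and $\boldsymbol\varepsilon$ is a convex program. If the vertices of $K$ lie in $\{0,1\}^n$, one linear optimization over $K$ evaluates its objective. For general sets, however, no efficient oracle algorithm comes within a constant factor of the value.

**Theorem 11** *Let $n=16^L$ with $L$ sufficiently large, and let $k_i=b_i^2=2$. Consider any algorithm, possibly randomized, that stakes in $K$ and accesses $K$ only through at most $\exp(n^{1/3})$ calls to a linear optimization oracle. There are a compact convex set $K$ with $V_{\rm in}(K)\lesssim\ln L$ and a legal sequence on which the algorithm's expected regret is at least $L/3$.*

**Proof:** We draw the sequence and the set together. Start with $S_0=\{1,\dots,n\}$. In phase $t=1,\dots,L$, split $S_{t-1}$ uniformly at random into two halves of equal size, called the halves of level $t$. On each day of the phase, at most one half is *hit*, each with probability $1/L$. An event in $S_{t-1}$ pays $1/L-1$ if its half is hit, and $1/L$ otherwise. All other events pay zero.

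The phase ends at the first hit, and $S_t$ is the other half. If there is no hit in $L$ days, the phase ends and a fair coin chooses $S_t$. Every event's sum of squares is at most 2.

Write $\mathbf v(P)=\mathbf 1_P/|P|$. The comparator $\mathbf v(S_L)$ earns $1/L$ every day. Its expected total is
$$\frac L2\big(1-(1-2/L)^L\big)\ge0.4L.$$

For each half $P$ of each level $t$, take the Euclidean ball with center $\mathbf v(P)$ and radius $(L-t+1)/(L\sqrt n)$. Let $K$ be the convex hull of these $2L$ balls. The oracle breaks ties in favor of lower levels.

The set $K$ lies in the sum of the hull of the centers and a ball of radius $1/\sqrt n$. By convexity, the payoffs of each center have sum of squares at most 2. Treating the centers as $2L$ events, (8) with $\alpha=1$ gives regret $O(\ln L)$ against their hull. With $\alpha=2$ it gives regret $O(1)$ against the ball. Adding the two strategies and using Theorem 10 shows that $V_{\rm in}(K)\lesssim\ln L$.

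Now run the algorithm with a truncated oracle, which in phase $t$ uses only the balls of level at most $t$. In this run enforce the query limit, and replace any stake of $\ell_1$ norm above 2 by $\mathbf 0$. (Every point of $K$ has $\ell_1$ norm at most 2.) Each day's payoff has mean zero given everything the algorithm has seen, so its expected winnings are zero.

For a unit query $\mathbf y$ in phase $t$, the true and truncated oracles agree unless some half $P$ of a later level satisfies
$$\mathbf y\cdot\mathbf v(P)>\mathbf y\cdot\mathbf v(S_t)+\frac1{L\sqrt n}.\tag{9}$$
Given the truncated run through phase $t$, the set $P$ is a uniform subset of $S_t$ of a fixed size at least $n^{3/4}$. Its membership indicators are negatively associated [JP83], so Hoeffding's bound applies to the positive and negative parts of $\mathbf y$. Hence $\sum_{i\in P}y_i$ exceeds its mean by $x$ with probability at most $2e^{-x^2/2}$, and (9) has probability at most $2\exp(-\sqrt n/(2L^2))$.

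A union bound over queries and halves shows that the two runs coincide with probability $1-o(L^{-2})$. Winnings are at most $2L^2$ in absolute value in either run. The expected regret with the true oracle is thus at least $0.4L-o(1)$, and some outcome of the construction proves the theorem. ■

## 6 Comparison to Previous Bounds

With suitably scaled coordinates, diagonal AdaGrad has regret of order $\sum_id_i\sqrt{k_i}$, where $d_i$ is the width of $K$ along axis $i$ [DHS11, MS10]. It does not need to know the budgets. This bound is tight for boxes. For the $\ell_1$ ball with equal budgets it is of order $n\sqrt k$, whereas the value (8) is of order $\sqrt{k\ln n}+b\ln n$.

Levy and Duchi [LD19] show that on this ball every method with linear updates loses a polynomial factor. Theorem 10 shows that, under (6), nonlinear but separable regularizers are enough on every compact convex set.

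Upper bounds shaped like the objective of $W$ are familiar from parameter-free learning [SM12, CO18], and we claim no novelty for that shape. By themselves they locate the value only up to a logarithm. Let
$$\Delta=\max_{\mathbf u,\mathbf u'\in K}\sum_i\sqrt{k_i}\,|u_i-u_i'|.$$
Two comparators give $V\gtrsim\Delta$. Taking $\mathbf c\in K$ and $\varepsilon_i=\Delta/(n\sqrt{k_i})$ gives $V\lesssim\Delta\ln(e+n)$. Both extremes occur, for boxes and for the $\ell_1$ ball with $b=\sqrt k$ respectively. This logarithm is the entire difference between competing with two experts and competing with $n$. The tournament determines how much of it each set requires. Theorem 11 shows that, in the worst case, oracle-efficient algorithms lose nearly all of it.

For a fixed horizon, the value of a general game can be written as a supremum over stochastic processes [AABR09], and nearly optimal regularizers are known to exist [SST11, GSJ24]. These descriptions remain $n$-dimensional. Matching bounds are known for particular combinatorial classes [KWK10]. Under a different normalization of the losses, Hedge is within $O(\sqrt{\log n})$ of optimal for every combinatorial class [FMJ+25]. Sharp trade-offs between comparators are known in one dimension [Cov65, ZR26]. Theorem 8 describes such trade-offs in every dimension, up to a constant, for per-event budgets.

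## 7 Connection to the Problem of Extremal Couplings

A classical problem asks for the largest expectation of a convex function of $n$ random variables whose individual laws are constrained but whose dependence is arbitrary. Meilijson and Nádas [MN79] studied it for the longest path in a network.

A fair Casino has less freedom than an arbitrary coupling, since each of its coordinates must remain fair given the past of all the others. Under a common rule, this requirement costs only a constant.

**Corollary 12** *Let $\mathbf X=(X_1,\dots,X_n)$ be any coupling of sums of fair walks for one rule. For every norm,*
$$\mathbb E\|\mathbf X\|\le208\sup_{\text{fair Casinos}}\mathbb E\|\mathbf s\|.$$

**Proof:** Choose $\mathbf u=\mathbf u(\mathbf X)$ in the dual unit ball with $\mathbf u\cdot\mathbf X=\|\mathbf X\|$, and let $\mu$ be its law. By (2), $\mathbb E\|\mathbf X\|\le\Gamma(\mu)$. Now apply Corollary 7. ■

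Theorem 10 allows the events to obey different quadratic rules. For general rules this is not possible.

**Proposition 13** *Allow event $i$ at most $4^i$ nonzero payoffs, each of size at most $2^{-i}$. For $K=\{\pm(1,\dots,1)\}$,*
$$V(K)\le\sqrt{3n}\qquad\text{and}\qquad V_{\rm sep}(K)\ge n/\sqrt2.$$

**Proof:** The daily totals $x_t=\sum_ig_{t,i}$ satisfy $\sum_tx_t^2\le\sum_{i,j}2^{-|i-j|}\le3n$. Let $z$ be their running sum, and stake $z/\sqrt{3n}$ on every event. The winnings are
$$\frac{z^2-\sum_tx_t^2}{2\sqrt{3n}}\ge|z|-\sqrt{3n}.$$

For the lower bound, draw a simple random walk with $4^i$ steps of size $2^{-i}$ for each event $i$, together with one independent fair sign. Reflect every walk whose sum has the opposite sign. Each walk keeps its law, so a separable strategy has expected winnings zero. The better comparator earns $\sum_i|s_i|$, whose mean is at least $n/\sqrt2$ by Khintchine's inequality. ■

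## 8 Conclusion

Under a common per-event rule, one-dimensional random walks determine the value of the game for every benchmark up to a universal constant. The Casino needs only a tournament of independent walks, and the Gambler needs no communication between events once play has begun.

Several questions remain. We have not optimized the factor 208, and the best constant is unknown. Theorem 10 and Proposition 13 leave open which families of unequal rules admit a constant factor. Finally, our strategies use the budgets in advance. The price of not knowing them, as a function of the set $K$, remains to be determined.
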